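# Sharp Rates for Particle-Based Bayesian Optimal Adaptive Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The PASOA procedure of Iollo et al. (2024) selects experiments by maximizing a lower bound on the Expected Information Gain (EIG) with $L$ contrastive samples. These are drawn from $L+1$ blocks of $N$ Sequential Monte Carlo (SMC) particles. The resulting designs are known to be consistent for fixed $L$, without a rate, through an error bound that grows exponentially with $L$. We show that the error of the criterion is at most of order $\log(L+1)/\sqrt N$ for every likelihood, and we derive finite-sample guarantees for the designs. For smooth models with a nondegenerate optimum, the loss in exact EIG is of order $1/N+1/L^2$. Pooling the blocks reduces it to $1/(N(L+1))+1/L^2$. We prove matching lower bounds for these three rates. The guarantees extend to finite-precision runs in which temperatures, kernels and earlier designs depend on the particles.

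## 1. Introduction

The conditions under which an experiment is run form its design $\xi$. Bayesian Optimal Experimental Design (BOED) chooses $\xi$ to learn as much as possible about a parameter $\theta$. In a sequence of experiments, the information gain is measured from the current posterior, and both the posterior and the gain must be approximated. Iollo et al. (2024) approximate the first by tempered SMC and the second by a contrastive bound. Their main result states that, for fixed $L$, the computed design converges in probability to the maximizer of this bound as $N\to\infty$.

That result gives no rate, and its limit need not maximize the EIG. To reach an EIG-optimal design, $L$ must grow. However, the underlying mean square error bound contains a factor $\Gamma^{2(L+1)}$, where $\Gamma\geq1$ is the product of the suprema of the normalized potentials. Once an informative observation has been made, $\Gamma>1$, and the bound calls for a number of particles exponential in $L$.

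We determine the true dependence on $N$ and $L$. For general bounded functions of the $L+1$ samples, $N\gg L$ is necessary and sufficient. For the contrastive criterion, the worst-case threshold is only $N\gg\log^2(L+1)$. The reason is that this criterion is a fixed smooth concave function of a Hilbert space embedding of the posterior. We deduce regret bounds and consistency for the EIG-optimal design. In smooth models we obtain the sharp rate, with constants independent of $L$. This rate also shows that splitting the particles into blocks loses a factor $L+1$ in sample size.

## 2. Related work

The contrastive bound is due to Foster et al. (2020), and Foster et al. (2021) bound its bias by $O(1/L)$. Huan & Marzouk (2014) optimize sample average approximations of the EIG. Ao & Li (2024) obtain the Monte Carlo rate for a sample-reusing estimator at a fixed design, with independent samples and a likelihood bounded above and below. Duong et al. (2023) prove stability of the EIG and its maximizers under perturbations of the likelihood. Wu et al. (2026) study prior stability for utilities based on integral probability metrics, and Abdulsamad et al. (2026) give PAC-Bayes guarantees for a robust criterion. In representation learning, Lei et al. (2023) obtain generalization bounds logarithmic in the number of negative samples for independent tuples, and Hieu & Ledent (2025) treat tuples drawn from a fixed pool. For contrastive designs computed from interacting particles, we know of no result beyond Iollo et al. (2024).

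Product-form estimators are studied by Kuntz et al. (2022). Collision terms like the one in Proposition 1(a) are familiar from propagation of chaos (Del Moral et al., 2007, 2009). Using the whole particle cloud to compute a utility goes back at least to Drovandi et al. (2014). Our proofs use the telescoping decomposition of Del Moral (2004), the averaging argument of Hoeffding (1963), peeling for M-estimators (van der Vaart, 1998), and the description length argument of Dwork et al. (2015). Our feature map realizes the known Hilbert embedding of the Jensen–Shannon divergence (Fuglede & Topsøe, 2004). The point here is that this one embedding controls the criterion for every $L$.

## 3. Sequential Bayesian Optimal Experimental Design

**Notation.** Parameter and observation spaces are standard Borel. The likelihood $p(y|\theta,\xi)$, for $\xi\in\mathcal E$, is a density with respect to a $\sigma$-finite measure $dy$. The prior is $\mu_0$, and $\mu$ is the posterior after $k$ experiments. We write $\pi(g)=\int g\,d\pi$ and
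$$n=L+1\ge2,\qquad M=Nn .$$
The symbol $\lesssim$ and the letter $C$ denote universal constants, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable.

**EIG and contrastive bound.** Put $X_\ell=p(y|\theta_\ell,\xi)$ and $\bar X=n^{-1}\sum_{\ell=0}^LX_\ell$, and define
$$f_\xi(\theta_0,\dots,\theta_L)=\int X_0\log\frac{X_0}{\bar X}\,dy,\qquad J_\xi(\pi_0,\dots,\pi_L)=(\pi_0\otimes\dots\otimes\pi_L)(f_\xi).$$
Since $f_\xi$ is a Kullback–Leibler divergence and $X_0\le n\bar X$, we have $0\le f_\xi\le\log n$. We write $J_\xi(\pi)$ when all arguments equal $\pi$.

The contrastive bound is $I_L(\xi)=J_\xi(\mu)$. With $\theta_{0:L}$ i.i.d. from $\mu$ and $p_\mu=\mathbb EX_0$, the EIG is $I(\xi)=\mathbb E\int X_0\log(X_0/p_\mu)\,dy$. By exchangeability,
$$I(\xi)-I_L(\xi)=\mathbb E\int X_0\log\frac{\bar X}{p_\mu}\,dy=\mathbb E\int\bar X\log\frac{\bar X}{p_\mu}\,dy\ \ge0. \tag{1}$$

## 4. Tempered Sequential Monte Carlo

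Let $T$ count all weighting steps up to experiment $k$. As in Iollo et al. (2024), the likelihoods of the past observations are positive and bounded in $\theta$. Each potential $G_\tau$ is a power of one of them, possibly the zeroth, scaled so that $\sup G_\tau=1$.

Write $\Psi_h(\eta)=h\eta/\eta(h)$. The targets are $\mu_\tau=\Psi_{G_\tau}(\mu_{\tau-1})$, with $\mu_T=\mu$. The Markov kernel $K_\tau$ leaves $\mu_\tau$ invariant, and no mixing is assumed.

Resampling is multinomial. Thus, given the past, the $M$ particles of step $\tau$ are i.i.d. with law $\bar\eta_\tau$, where
$$\bar\eta_1=\mu_0,\qquad\bar\eta_{\tau+1}=\Psi_{G_\tau}(\eta^M_\tau)K_\tau,$$
and $\eta_\tau^M$ is their empirical measure. The sampler enters our bounds through
$$\Gamma=\prod_{\tau=1}^T\frac1{\mu_{\tau-1}(G_\tau)},\qquad\kappa=T^2\Gamma .$$
Neither quantity involves $L$.

Until Corollary 2, the data, potentials and kernels are deterministic. This is the setting covered by the induction of Iollo et al. (2024), which uses the potentials as fixed test functions.

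## 5. Particle approximations of the contrastive bound

PASOA divides the final particles into $n$ fixed blocks of size $N$ and normalizes the weights $G_T$ within each block. This gives measures $P_0,\dots,P_L$. We also consider the pooled measure $P=\Psi_{G_T}(\eta_T^M)$. The two criteria are
$$\hat I^{\rm b}(\xi)=J_\xi(P_0,\dots,P_L),\qquad\hat I^{\rm p}(\xi)=J_\xi(P).$$
A stochastic gradient of either one takes $n$ likelihood evaluations.

Let $\hat I$ be the criterion in use, $\hat\xi$ the design returned by the optimizer, and $\xi^*$ a reference design. The optimization error is
$$\rho=\big(\hat I(\xi^*)-\hat I(\hat\xi)\big)_+ .$$
It vanishes for an exact maximizer. Iollo et al. (2024) assume that it tends to zero in probability.

## 6. Finite-sample properties

All proofs are in the Appendix.

**Convergence of product particle approximations.**

**Proposition 1 ($L_q$ convergence).** *For all $N,L\ge1$ and $q\ge2$, every measurable $\phi:\Theta^n\to[0,1]$ and every $\xi\in\mathcal E$,*

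*(a)* $\ \|(P_0\otimes\dots\otimes P_L)(\phi)-\mu^{\otimes n}(\phi)\|_q\lesssim\sqrt{q\kappa/N}+\kappa n/N$,

*(b)* $\ \|\hat I^{\rm b}(\xi)-I_L(\xi)\|_q\lesssim\log n\,\sqrt{q\kappa/N}$,

*(c)* $\ \|\hat I^{\rm p}(\xi)-I_L(\xi)\|_q\lesssim\log n\,\sqrt{q\kappa/M}+q\kappa/N$.

For comparison, Iollo et al. (2024, Proposition 1) bound the square of the left side of (a), for $q=2$, by $c_k\{1-(1-1/N)^n\}$. Their proof produces a constant $c_k\ge8^{T-1}\Gamma^{2n}$. Parts (b) and (c) assume nothing about the likelihood at $\xi$, and the EIG may even be infinite.

**Regret and consistency of the design estimators.** Fix $0<\delta\le1/2$ and consider two alternative conditions.

**(A1)** $\mathcal E$ is finite. Set $H=\log(|\mathcal E|/\delta)$.

**(A2)** After rescaling, $\mathcal E$ lies in the unit ball of $\mathbb R^d$, and
$$\int|p(y|\theta,\xi)-p(y|\theta,\xi')|\,dy\le\Lambda(\theta)|\xi-\xi'|^\alpha$$
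for some $\alpha\in(0,1]$ and some $\Lambda\ge1$ with $\mu_0(\Lambda)<\infty$. Set $H=(d/\alpha)\log(M\Gamma\mu_0(\Lambda)/\delta)$.

**Theorem 1 (Regret).** *Under (A1) or (A2), each of the following holds with probability at least $1-\delta$:*
$$\sup_{\mathcal E}|\hat I^{\rm b}-I_L|\lesssim\log n\sqrt{\frac{\kappa H}N},\qquad\sup_{\mathcal E}|\hat I^{\rm p}-I_L|\lesssim\log n\sqrt{\frac{\kappa H}M}+\frac{\kappa H}N .$$
*If $\varepsilon$ denotes the relevant supremum, then $I_L(\xi^*)-I_L(\hat\xi)\le\rho+2\varepsilon$. If $I$ is finite, then also*
$$I(\xi^*)-I(\hat\xi)\le\rho+2\varepsilon+I(\xi^*)-I_L(\xi^*).$$

**Corollary 1 (Consistency).** *Let $\mathcal E$ be compact.*

*(i) Fix $L$. Suppose that $\xi\mapsto f_\xi$ is continuous at $\mu^{\otimes n}$-almost every tuple, and that $\xi^*$ is the unique maximizer of $I_L$. For every $\epsilon>0$ there is $c>0$ such that, for the block criterion and all $N$,*
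$$\mathbb P(|\hat\xi-\xi^*|\ge\epsilon)\le\mathbb P(\rho\ge c)+c^{-1}e^{-cN}.$$

*(ii) Assume (A2), and let $I$ be finite and continuous with unique maximizer $\xi^*$. Let $L\to\infty$, and let $\rho\to0$ in probability. Then $\hat\xi\to\xi^*$ in probability, provided that $\log^3L=o(N)$ for the block criterion, or $\log L=o(N)$ for the pooled criterion.*

Part (i) has the hypotheses of Iollo et al. (2024, Proposition 2) and adds an exponential rate. Part (ii) reaches the EIG-optimal design.

**Fast rates in smooth models.**

**(A3)** $\mathcal E\subset\mathbb R^d$ is compact and convex, and $p(y|\theta,\xi)$ is continuously differentiable in $\xi$. There are positive functions $p_\pm(y)$ such that, for all $\theta$ and $\xi$,
$$p_-\le p\le p_+,\qquad|\nabla_\xi p|\le p_+,\qquad B:=\int p_+^3\,p_-^{-2}\,dy<\infty .$$

Condition (A3) holds for Gaussian noise of fixed variance $\sigma^2$ when the mean and its $\xi$-gradient are bounded. One can take $p_\pm=c^{\pm1}\exp(-y^2/2\sigma^2\pm c|y|)$ with $c$ large. After taking logarithms of the observations, this includes the source location model of Iollo et al. (2024).

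**Theorem 2 (Rates for the optimal design).** *Assume (A3) and let $\xi^*$ maximize $I$. Put $m=N$ for the block criterion, $m=M$ for the pooled criterion, and $H=d+\log(1/\delta)$. For all $N$ and $L$, with probability at least $1-\delta$,*
$$I(\xi^*)-I(\hat\xi)\le\rho+CB\,{\rm diam}(\mathcal E)\Big(\sqrt{\frac{\kappa H}m}+\frac1n\Big).$$
*If moreover $I(\xi^*)-I(\xi)\ge\gamma|\xi-\xi^*|^2$ on $\mathcal E$ for some $\gamma>0$, then with probability at least $1-\delta$,*
$$\gamma|\hat\xi-\xi^*|^2\le I(\xi^*)-I(\hat\xi)\le2\rho+\frac{CB^2}\gamma\Big(\frac{\kappa H}m+\frac1{n^2}\Big). \tag{2}$$
*Both statements hold with $I_L$ in place of $I$ throughout, and the terms $1/n$ and $1/n^2$ are then absent.*

In smooth models, consistency therefore needs no relation between $N$ and $L$.

**Optimality of the rates.**

**Proposition 2 (Lower bounds).** *There are universal constants $c,F_0,L_0>0$ for which the following hold, in examples with $\kappa\le4$.*

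*(i) For all $N$ and $L$, the worst-case $L_2$ errors in Proposition 1(a), (b) and (c) are at least*
$$c\min\Big(1,\frac1{\sqrt N}+\frac nN\Big),\qquad c\,\frac{\log n}{\sqrt N},\qquad c\Big(\frac{\log n}{\sqrt M}+\frac1N\Big).$$

*(ii) For all $N$, $L$ and integers $F_0\le F\le e^N$, there is a model with $F+1$ designs in which, with probability at least $1/2$, every maximizer of $\hat I^{\rm b}$ satisfies*
$$\max I_L-I_L(\hat\xi)\ge c\log n\,\sqrt{(\log F)/N}.$$

*(iii) There is a single model satisfying all assumptions of Theorem 2 in which, for both criteria, all $N$ and all $L\ge L_0$, exact maximizers satisfy*
$$\mathbb E[I(\xi^*)-I(\hat\xi)]\ge c\,(1/m+1/n^2).$$

With $M$ particles in total, the block rate in (2) is $n/M+1/n^2$, which is at best of order $M^{-2/3}$. The pooled rate is $1/M$ as soon as $n\ge\sqrt M$.

**Adaptive runs.** In practice the temperatures, the kernel tuning parameters and the designs $\xi_1,\dots,\xi_k$ are computed from the particles, so the posterior itself depends on the particles. Call the list $\mathsf s$ of all these choices the *record* of the run.

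**Corollary 2 (Adaptive tempering and design feedback).** *Let the entries of the record be chosen by arbitrary measurable rules. Suppose that records are stored in a prefix-free binary code, with $b(\mathsf s)$ bits for $\mathsf s$. Suppose also that each $y_j$ is a function of $\xi_{1:j}$ and of a random element $W$ (true parameter and noise) that is independent of the random numbers driving the sampler. Then each conclusion of Theorems 1 and 2 holds with probability at least $1-\delta$, for the realized posterior and constants, once $\delta$ is replaced by $2^{-b(\mathsf s)}\delta$ in $H$.*

For example, assume (A3) and data generated by the model, and put $R=p_+/p_-$. A temperature increment $\lambda$ at experiment $j$ leaves an effective sample size of at least $MR(y_j)^{-\lambda}$. The rule that targets an effective sample size $\beta M$, with $0<\beta<1$ and temperatures rounded upward, therefore uses at most $1+\log R(y_j)/\log(1/\beta)$ steps at that experiment. Also $\Gamma\le\prod_jR(y_j)$, and each $y_j$ has density at most $p_+$. Hence $\kappa$ is bounded in probability for fixed $k$, uniformly in $N$ and $L$. With $O(\log N)$ bits per step, the EIG regret is at most $\rho+O_{\mathbb P}(\sqrt{(\log N)/N}+1/L)$.

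## 7. Conclusion

The exponential dependence on the number of contrastive samples in the earlier analysis of PASOA is not intrinsic. The true dependence is logarithmic in the worst case and absent in smooth models, where pooling the particles improves the rate further.

Our optimality claims concern $N$, $L$ and the number of designs. The constants $B$ and $\Gamma$ can be large, and $\Gamma$ may grow exponentially with $k$. The proof of Theorem 2 uses the sampler only through (7) below, so any better constant in (7) carries over. We have not bounded the optimization error $\rho$, and we have not treated other resampling schemes or adaptation with infinite precision.

## Appendix A. Proofs of main and intermediate results

### A.1 A Hilbert space form of the contrastive bound

Fix $\xi$, drop it from the notation, and write $X=p(y|\theta,\xi)$. On pairs $(y,t)$ with $t>0$, consider the measure $\omega=t^{-2}dy\,dt$, and let $|\cdot|_\omega$ be the norm of $L_2(\omega)$. Define
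$$\Phi(\theta)=1-e^{-tX},\qquad u_\pi=\pi(\Phi),\qquad A(u)=\int_0^u\{1-(1-v)^L\}\,dv .$$
We have $u_\pi\le\min(1,t\pi(X))$ and $\int_0^\infty\min(1,tx)^2t^{-2}dt=2x$. Therefore
$$|\Phi(\theta)|_\omega^2\le2,\qquad|\min(1,Lu_\pi)|_\omega^2\le2L. \tag{3}$$
Below, $\|\pi-\pi'\|_{\rm TV}=\sup_S|\pi(S)-\pi'(S)|$.

**Lemma 1 (Representation and stability).** *For every probability measure $\pi$,*
$$J(\pi)=\log n-\int A(u_\pi)\,d\omega .$$
*In particular $J$ is concave in $\pi$. Moreover:*

*(i) There is $g_\pi:\Theta\to[0,1+\log n]$ such that, for all $\pi'$,*
$$0\le J(\pi)-J(\pi')-(\pi'-\pi)(g_\pi)\le\tfrac L2|u_{\pi'}-u_\pi|_\omega^2 .$$

*(ii) $|J(\pi')-J(\pi)|\le\min\{(1+\log n)\|\pi'-\pi\|_{\rm TV},\ \sqrt{2L}\,|u_{\pi'}-u_\pi|_\omega\}$.*

*(iii) With $\Delta_\ell=u_{\pi_\ell}-u_\pi$ and $\bar\Delta=L^{-1}\sum_{\ell=1}^L\Delta_\ell$,*
$$|J(\pi,\pi_1,\dots,\pi_L)-J(\pi)|\lesssim\sqrt L\,|\bar\Delta|_\omega+\frac1L\sum_{\ell=1}^L|\Delta_\ell|_\omega^2 .$$

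**Proof.** Frullani's formula gives $x\log(1+z/x)=\int_0^\infty xe^{-tx}(1-e^{-tz})\,dt/t$, with both sides zero at $x=0$. Take $x=X_0$ and $z=\sum_{\ell\ge1}X_\ell$. By independence and Tonelli's theorem,
$$J(\pi,\pi_1,\dots,\pi_L)=\log n-\int t\,\partial_tu_\pi\Big\{1-\prod_{\ell=1}^L(1-u_{\pi_\ell})\Big\}d\omega . \tag{4}$$
When all measures equal $\pi$, the integral in $t$ is $\int\partial_t[A(u_\pi)]\,dt/t$. Integration by parts gives the representation. The boundary terms vanish for almost every $y$, because $A(u_\pi)\le\min(1,Lt^2\pi(X)^2/2)$. Concavity follows from $A''\geq0$.

(i) Set $g_\pi(\theta)=\int A'(u_\pi)\Phi(\theta)\,d\omega\ge0$. The two inequalities follow from $0\le A''\le L$. By Jensen's inequality, $A'(u_\pi)\le1-e^{-tz}$ with $z=L\pi(X)$. Also,
$$\int_0^\infty(1-e^{-tX})(1-e^{-tz})\frac{dt}{t^2}=X\log\Big(1+\frac zX\Big)+z\log\Big(1+\frac Xz\Big).$$
Integrate in $y$. The first term gives at most $\log n$ by Jensen's inequality, and the second gives at most $\int X\,dy=1$.

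(ii) By (i), $J(\pi')-J(\pi)\le(\pi-\pi')(g_\pi)$. Bound the right side using either the range of $g_\pi$, or Cauchy–Schwarz with $A'(u)\le\min(1,Lu)$ and (3). Then exchange $\pi$ and $\pi'$.

(iii) Fix $(y,t)$, write $u=u_\pi$, and let $\Pi(s)=\prod_{\ell=1}^L(1-u-s\Delta_\ell)$ for $s\in[0,1]$. We claim that
$$u\,|\Pi(1)-\Pi(0)|\lesssim\min(1,Lu)|\bar\Delta|+\frac1L\sum_\ell\Delta_\ell^2 . \tag{5}$$
If $\bar\Delta<-u/2$, then both products lie in $[(1-Lu)_+,1]$ and $u\le2|\bar\Delta|$, so (5) holds.

Suppose that $\bar\Delta\ge-u/2$. Let $\Pi_i$ and $\Pi_{ij}$ be the product $\Pi(s)$ with the indicated factors omitted. Since $\sum_\ell(u+s\Delta_\ell)\ge Lu/2$, each is at most $e^{2-Lu/2}$. Using $\Pi_i-\Pi_j=s(\Delta_i-\Delta_j)\Pi_{ij}$, we find
$$-\Pi'(s)=\sum_i\Delta_i\Pi_i=\bar\Delta\sum_i\Pi_i+\frac sL\sum_{i<j}(\Delta_i-\Delta_j)^2\,\Pi_{ij}.$$
Hence $|\Pi'(s)|\le e^{2-Lu/2}(L|\bar\Delta|+\sum_\ell\Delta_\ell^2)$, and (5) follows from $xe^{-x/2}\le\min(1,x)$.

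Finally, $0\le t\,\partial_tu_\pi\le u_\pi$ because $xe^{-x}\le1-e^{-x}$. Insert (5) in (4), and apply Cauchy–Schwarz and (3). $\square$

### A.2 Convergence of product form particle approximations

We first study one weighting step. Let $\theta^1,\dots,\theta^m$ be i.i.d. with law $\eta$, and let $0<h\le1$. Put
$$s=m\eta(h),\qquad S=\sum_ih(\theta^i),\qquad\pi=\Psi_h(\eta),\qquad\hat\pi=S^{-1}\sum_ih(\theta^i)\delta_{\theta^i}.$$
Let $\hat\pi_0,\dots,\hat\pi_L$ be independent copies of $\hat\pi$.

**Lemma 2 (One-step error).** *Let $q\ge2$, let $g$ take values in the unit ball of a separable Hilbert space, and let $\phi:\Theta^n\to[0,1]$. Then:*

*(i)* $\|(\hat\pi-\pi)(g)\|_q\lesssim\sqrt{q/s}$.

*(ii)* $\|J(\hat\pi_0,\dots,\hat\pi_L)-J(\pi)\|_q\lesssim\log n\,\sqrt{q/s}$.

*(iii)* $\|(\otimes_\ell\hat\pi_\ell-\pi^{\otimes n})(\phi)\|_q\lesssim\sqrt{q/s}+n/s$ *and* $\|(\hat\pi^{\otimes n}-\pi^{\otimes n})(\phi)\|_q\lesssim\sqrt{qn/s}+n^2/s$.

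**Proof.** (i) Chernoff's bound gives $\mathbb P(S<s/2)\le e^{-s/8}$. We also use Bernstein's inequality in Hilbert space (Pinelis, 1994). For independent centered vectors of norm at most $2$ and total second moment at most $v$, it states that the norm of their sum exceeds $x$ with probability at most $2\exp\{-x^2/(2v+4x/3)\}$.

Apply this to $h(\theta^i)\{g(\theta^i)-\pi(g)\}$, with $v=4s$. We get $\mathbb P(|(\hat\pi-\pi)(g)|>x)\le3e^{-sx^2/40}$ for $x\le2$, and the probability is zero for $x>2$. Integrating the tail proves (i).

(ii) Let $\bar\pi=\mathbb E\hat\pi$. By (i) and Jensen's inequality, $\|\bar\pi-\pi\|_{\rm TV}\lesssim s^{-1/2}$, and (i) also holds with $\bar\pi$ in place of $\pi$. By Lemma 1(ii), replacing $J(\pi)$ with $J(\bar\pi)$ costs at most $C\log n/\sqrt s$.

Given $\hat\pi_{1:L}$, the criterion is the integral under $\hat\pi_0$ of a function with values in $[0,\log n]$. So replacing $\hat\pi_0$ with $\bar\pi$ costs at most $C\log n\sqrt{q/s}$ in $L_q$.

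It remains to apply Lemma 1(iii) at $\bar\pi$. The vectors $\Delta_\ell=(\hat\pi_\ell-\bar\pi)(\Phi)$ are independent and centered. Their norms are bounded by $2\sqrt2$ and, by (i), are sub-Gaussian at scale $s^{-1/2}$. The quadratic term in Lemma 1(iii) is therefore at most $C\sqrt{q/s}$ in $L_q$.

The variable $|\sum_\ell\Delta_\ell|_\omega$ has mean at most $C\sqrt{L/s}$, by orthogonality. Its Doob martingale increments are bounded by $|\Delta_\ell|_\omega+\mathbb E|\Delta_\ell|_\omega$, so they are conditionally sub-Gaussian with variance proxy $C/s$. Its $L_q$ norm is thus at most $C\sqrt{qL/s}$. This gives $\sqrt L\,\|\bar\Delta\|_q\lesssim\sqrt{q/s}$.

(iii) We may assume $s\ge n$. Fix $r\in\{1,n\}$. Keep each $\theta^i$ independently with probability $h(\theta^i)$, and let $S'$ be the number kept. If $S'<r$, replace the kept points by $r$ fresh draws from $\pi$. Given the set of kept indices, the retained sample is i.i.d. from $\pi$. Let $U_r$ be the uniform measure on its ordered $r$-tuples with distinct indices.

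Condition on $\theta^{1:m}$. By Jensen's inequality for $x\mapsto(r+x)^{-r}$, a tuple of distinct indices $i_1,\dots,i_r$ has expected $U_r$-mass at least $\prod_jh(\theta^{i_j})/(S+r)^r$. Its mass under $\hat\pi^{\otimes r}$ also exceeds this number. Since $h\le1$, these numbers sum to at least $\{(S-r)_+/(S+r)\}^r$. Hence
$$\big\|\mathbb E[U_r\mid\theta^{1:m}]-\hat\pi^{\otimes r}\big\|_{\rm TV}\le2r^2/S. \tag{6}$$

Perform this construction independently for the $n$ copies. All of them have $S,S'\ge s/2$, except with probability $2ne^{-s/8}\lesssim e^{-s/16}$. The exceptional event contributes at most $Ce^{-s/(16q)}\lesssim\sqrt{q/s}$ to the $L_q$ norm of any variable bounded by one.

Now condition instead on the kept indices. By averaging over permutations, $U_n(\phi)$ is a mixture of means of $\lfloor\max(S',n)/n\rfloor$ i.i.d. variables in $[0,1]$ with expectation $\pi^{\otimes n}(\phi)$. Likewise, $(\otimes_\ell U_1^{(\ell)})(\phi)$ is a mixture of means of $\min_\ell\max(S'_\ell,1)$ such variables. By Hoeffding's and Minkowski's inequalities, their $L_q$ errors are at most $C\sqrt{qn/s}$ and $C\sqrt{q/s}$.

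Conditional expectation given the original samples contracts $L_q$. Applying (6) to each copy with $r=1$ proves the first bound, and applying it once with $r=n$ proves the second. $\square$

To propagate these errors, define
$$Q_Tg=G_Tg,\qquad Q_\tau g=G_\tau K_\tau Q_{\tau+1}g,\qquad h_\tau=Q_\tau1\in(0,1].$$
Then $\bar Q_\tau=Q_\tau/h_\tau$ is a Markov kernel. Set $\nu_0=\mu$ and $\nu_\tau=\Psi_{h_\tau}(\eta_\tau^M)\bar Q_\tau$. The definitions, together with invariance for $\tau=1$, give
$$\nu_{\tau-1}=\Psi_{h_\tau}(\bar\eta_\tau)\bar Q_\tau,\qquad\nu_T=P.$$
Finally, let $w_\tau=\prod_{j<\tau}\eta_j^M(G_j)$.

**Lemma 3 (Normalization).** *For each $\tau\le T$, both $w_\tau$ and $\bar\eta_\tau(h_\tau)$ are at least $1/(2\Gamma)$, except with probability $e^{-M/(8T\Gamma)}$.*

**Proof.** Put $Z_0=1/\Gamma$ and $Z_\tau=w_\tau\eta_\tau^M(h_\tau)$. Then $Z_{\tau-1}=w_\tau\bar\eta_\tau(h_\tau)$. Both factors are at most one, so it suffices to bound $Z_{\tau-1}$ from below. The inequality $e^{-x}\le1-x+x^2/2$ gives, for $\lambda>0$,
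$$\mathbb E[e^{-\lambda Z_\tau}\mid\text{past}]\le\exp\{-(\lambda-\lambda^2/(2M))Z_{\tau-1}\}.$$
Start from $\lambda=M/(2T)$ and iterate. Each step lowers the parameter by at most $\lambda/(4T)$, so $\mathbb Ee^{-\lambda Z_{\tau-1}}\le e^{-3\lambda/(4\Gamma)}$. Markov's inequality concludes the proof. $\square$

**Proof of Proposition 1.** We may assume $q\kappa\le M$, since all bounds are otherwise trivial.

At step $\tau$, apply Lemma 2 conditionally on the past, with $\eta=\bar\eta_\tau$ and $h=h_\tau$. Outside the exceptional event of Lemma 3, we have $s\ge m/(2\Gamma)$. For an increment bounded by one, that event contributes at most
$$e^{-M/(8T\Gamma q)}\le8T\Gamma q/M\le8\sqrt{q\Gamma/M}$$
to the $L_q$ norm. Thus the bounds of Lemma 2 hold unconditionally with $s$ replaced by $m/\Gamma$.

Apply Lemma 2(i) to $\bar Q_\tau g$ with $m=M$, and sum the increments $(\nu_\tau-\nu_{\tau-1})(g)$. Given the past at step $T$, the blocks are independent copies of $\hat\pi$ with $m=N$ and $\pi=\nu_{T-1}$. For every $g$ as in Lemma 2, we obtain
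$$\|(\nu_\tau-\mu)(g)\|_q\lesssim\sqrt{q\kappa/M},\qquad\|(P_\ell-\mu)(g)\|_q\lesssim\sqrt{q\kappa/N}. \tag{7}$$

(a) Telescope through $\nu_0^{\otimes n},\dots,\nu_{T-1}^{\otimes n},\otimes_\ell P_\ell$. For $\tau<T$, use the second bound of Lemma 2(iii) with the function $\bar Q_\tau^{\otimes n}\phi$ and $m=Nn$. For the last increment, use the first bound with $m=N$. Each of the $T$ increments is at most $C(\sqrt{q\Gamma/N}+\Gamma n/N)$.

(b) Lemma 2(ii) bounds $\hat I^{\rm b}-J(\nu_{T-1})$. By Lemma 1(ii), (3) and (7),
$$\|J(\nu_{T-1})-J(\mu)\|_q\lesssim\sqrt{Lq\kappa/M}\le\sqrt{q\kappa/N}.$$

(c) By Lemma 1(i),
$$|J(P)-J(\mu)|\le|(P-\mu)(g_\mu)|+\tfrac L2|(P-\mu)(\Phi)|_\omega^2 .$$
Apply (7) with exponent $q$ to the first term and with exponent $2q$ to the second. $\square$

### A.3 Regret and consistency of the design estimators

We repeatedly use Markov's inequality in the form $\mathbb P(|Y|>e\|Y\|_q)\le e^{-q}$.

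**Proof of Theorem 1.** Under (A1), use Proposition 1 with $q=3H$ and a union bound.

Under (A2), we may assume $24\kappa H\le M$, so the exceptional probability in Lemma 3 is at most $\delta/3$. Successive conditioning and invariance give
$$\mathbb E[w_T\eta_T^M(\Lambda)]=\mu_0(G_1\cdots G_{T-1}\Lambda)\le\mu_0(\Lambda).$$
By Markov's inequality and Lemma 3, with probability at least $1-2\delta/3$ every final particle satisfies
$$\Lambda\le\Lambda_*:=6M\Gamma\mu_0(\Lambda)/\delta .$$
Also $\mu(\Lambda)\le\Gamma\mu_0(\Lambda)\le\Lambda_*$.

The function $\chi(x,z)=x\log(1+z/x)$ is 1-Lipschitz in $z$. It is concave and increasing in $x$, and it is at most $\sqrt{xz}$. Hence
$$|\chi(x,z)-\chi(x',z')|\le\sqrt{|x-x'|z}+|z-z'|.$$
We have $f_\xi=\log n-\int\chi(X_0,\sum_{\ell\ge1}X_\ell)\,dy$. If $|\xi-\xi'|\le r$ and all $\pi_\ell(\Lambda)\le\Lambda_*$, Cauchy–Schwarz therefore gives
$$|J_\xi(\pi_{0:L})-J_{\xi'}(\pi_{0:L})|\le\sqrt{L\Lambda_*r^\alpha}+L\Lambda_*r^\alpha .$$
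For $r^\alpha=1/(\Lambda_*M^2)$, this is at most $2/\sqrt M$. The set $\mathcal E$ has an $r$-net of size at most $(3/r)^d\le e^{CH}$. Proposition 1, with $q$ a large multiple of $H$, controls all net points except with probability $\delta/3$. This proves the uniform bounds.

The regret bounds follow from the definition of $\rho$ and from $I(\hat\xi)\ge I_L(\hat\xi)$. $\square$

**Proof of Corollary 1.** (i) For a ball $U$, let $\phi_U=\sup_{\xi\in U\cap\mathcal E}f_\xi$, redefined as $\log n$ on the null set where continuity fails. By dominated convergence and compactness, finitely many balls cover $\{\xi\in\mathcal E:|\xi-\xi^*|\ge\epsilon\}$ and satisfy $\mu^{\otimes n}(\phi_U)\le I_L(\xi^*)-3c$ for some $c>0$.

If $\hat\xi\in U$ and $\rho<c$, then the product-form error of $\phi_U$ or of $f_{\xi^*}$ exceeds $c$. For large $N$, apply Proposition 1(a) with $q$ a small multiple of $N$. Decreasing $c$ gives the claim for all $N$.

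(ii) Let $\iota=\log(X_0/p_\mu)$, with $y\sim p(\cdot|\theta_0,\xi^*)$. This variable is integrable because $I(\xi^*)<\infty$. Jensen's inequality over $\theta_{1:L}$ in (1) gives
$$I(\xi^*)-I_L(\xi^*)\le\mathbb E\log(1+e^\iota/n),$$
which tends to zero by dominated convergence. For fixed $\delta$ we have $H=O(\log N+\log n)$, so Theorem 1 shows that $I(\hat\xi)\to I(\xi^*)$ in probability. Continuity, compactness and uniqueness give $\hat\xi\to\xi^*$. $\square$

**Lemma 4 (Gradient errors).** *Under (A3), for every $\xi$, every $q\geq2$ and every unit directional derivative $\partial$,*
$$\|\partial\hat I(\xi)-\partial I_L(\xi)\|_q\lesssim B\sqrt{q\kappa/m},\qquad|\partial I(\xi)-\partial I_L(\xi)|\le2B/n .$$

**Proof.** Write $V=\partial X$, $V_\ell=\partial X_\ell$, $\bar V=\partial\bar X$ and $R=p_+/p_-$. Then $\partial f_\xi=\int D\,dy$, where
$$D=V_0\log(X_0/\bar X)+V_0-X_0\bar V/\bar X .$$
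Differentiation under the integrals is justified by $|D|\lesssim p_+R$ and $\int p_+R^2\,dy=B$.

Fix $y$ and all pairs other than $(X_\ell,V_\ell)$. Then $D=\varphi(X_\ell)+V_\ell\psi(X_\ell)$, and on $[p_-,p_+]$ we have
$$|\psi|\lesssim c_\ell R,\qquad|\varphi'|+p_+|\psi'|\lesssim c_\ell R^2, \tag{8}$$
where $c_0=1$ and $c_\ell=1/n$ for $\ell\ge1$. To check this, put $V^-=\bar V-V_\ell/n$, so that $|V^-|\le p_+$. For $\ell\ge1$,
$$\psi=-\frac{X_0}{n\bar X},\qquad\varphi'=-\frac{V_0}{n\bar X}+\frac{X_0V^-}{n\bar X^2}.$$
For $\ell=0$,
$$\psi=1+\log\frac{X_0}{\bar X}-\frac{X_0}{n\bar X},\qquad\varphi=-\frac{X_0V^-}{\bar X}.$$
In both cases (8) follows from $\bar X\ge p_-$ and $X_0\le\min(p_+,n\bar X)$.

The bounds (8) persist when the other pairs are integrated against any probability measures, random or not. Moreover,
$$\varphi(X)+V\psi(X)=\varphi(p_-)+V\psi(p_-)+\int_{p_-}^{p_+}\{\varphi'(t)+V\psi'(t)\}1_{X>t}\,dt .$$
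Replace the measures $P_\ell$ by $\mu$ one at a time, taking $P_\ell=P$ in the pooled case. With $E_\ell=P_\ell-\mu$, the $\ell$-th replacement changes the mean of $D$ by at most
$$Cc_\ell\Big[R\,|E_\ell(V)|+R^2\int_{p_-}^{p_+}\big\{|E_\ell(1_{X>t})|+p_+^{-1}|E_\ell(V1_{X>t})|\big\}dt\Big].$$
All test functions here are deterministic. By (7) and Minkowski's inequality, the $L_q$ norm of this expression is at most $Cc_\ell p_+R^2\sqrt{q\kappa/m}$. Sum over $\ell$, using $\sum c_\ell\le2$, and integrate in $y$. This proves the first bound.

For the second, differentiate the last expression in (1). Since $\mathbb E[\bar V-\bar X\,\partial p_\mu/p_\mu]=0$,
$$\partial(I-I_L)=\int\Big\{\mathbb E\Big[(\bar V-\partial p_\mu)\log\frac{\bar X}{p_\mu}\Big]+\partial p_\mu\,\mathbb E\log\frac{\bar X}{p_\mu}\Big\}dy .$$
Both $\bar X$ and $\bar V$ have variance at most $p_+^2/n$. In absolute value, the first term is at most $p_+^2/(np_-)$ by Cauchy–Schwarz, and the second is at most $p_+^3/(2np_-^2)$ by Taylor's formula. $\square$

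**Proof of Theorem 2.** Let $Y=\hat I-I_L$ and $\sigma=B\sqrt{\kappa/m}$. Integrating Lemma 4 along segments gives
$$\|Y(\xi)-Y(\xi')\|_q\lesssim\sigma\sqrt q\,|\xi-\xi'|\qquad(q\ge2),$$
and shows that $I-I_L$ is $(2B/n)$-Lipschitz.

For a continuous process on a subset of $\mathbb R^d$ with these sub-Gaussian increments, Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) gives
$$\sup_{|\xi-\xi^*|\le r}|Y(\xi)-Y(\xi^*)|\lesssim\sigma r\sqrt{d+x} \tag{9}$$
with probability at least $1-2e^{-x}$. In addition,
$$I(\xi^*)-I(\hat\xi)\le\rho+|Y(\hat\xi)-Y(\xi^*)|+\frac{2B}n|\hat\xi-\xi^*|. \tag{10}$$
Taking $r={\rm diam}(\mathcal E)$ proves the first assertion.

For (2), apply (9) with $r_j=2^jr_0$ and $x_j=\log(4/\delta)+j$, for all $j\ge0$. With probability at least $1-\delta$, the supremum at each radius $r_j$ is at most $C\sigma\sqrt H\,2^jr_j$. This equals $\gamma r_j^2/16$ if we choose $r_0=16C\sigma\sqrt H/\gamma$. Using the smallest $r_j\ge|\xi-\xi^*|$, we get for every $\xi$
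$$|Y(\xi)-Y(\xi^*)|\le\frac\gamma4\big(|\xi-\xi^*|^2+r_0^2\big).$$
The last term of (10) is at most $\frac\gamma4|\hat\xi-\xi^*|^2+4B^2/(\gamma n^2)$. By the growth condition, the two terms in $|\hat\xi-\xi^*|^2$ total at most half of the left side of (10). Rearranging gives (2). For the target $I_L$, the last term of (10) is absent. $\square$

**Proof of Corollary 2.** Realize all initial draws, resampling steps and moves as measurable functions of one array of independent uniform variables. For each possible record $\mathsf s$, consider the run that uses this array and the fixed choices $\mathsf s$.

Given $W$, that run has deterministic data, potentials and kernels. The relevant theorem therefore applies to it at level $2^{-b(\mathsf s)}\delta$, and the event constructed in its proof covers all $\hat\xi$ simultaneously. By Kraft's inequality $\sum_{\mathsf s}2^{-b(\mathsf s)}\le1$, these events hold for all records at once with probability at least $1-\delta$. By induction on the steps, the adaptive run coincides with the fixed run indexed by its realized record. $\square$

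### A.4 Lower bounds

**Proof of Proposition 2.** All potentials equal one. Unless stated otherwise, $T=1$, so the particles are i.i.d. from $\mu$.

*Part (i), general functions.* Let $\mu$ be uniform on $[0,1]$. The function $1_{\theta_0\le1/2}$ has error $1/(2\sqrt N)$.

Next take $T=2$, let $K_1$ be the identity, and let $\phi$ indicate that two of its arguments coincide. Then $\mu^{\otimes n}(\phi)=0$. Distinct particles choose independent uniform ancestors, so
$$\mathbb E(\otimes_\ell P_\ell)(\phi)=1-\prod_{j=1}^L(1-j/M)\ge1-e^{-L/(2N)}.$$
Together these examples give the first bound.

*A model for the criterion.* Let $\theta=(z,\beta_1,\dots,\beta_F)$ have independent coordinates, with $z$ uniform on $\{1,\dots,z_{\max}\}$ and each $\beta_j$ a fair bit. Design $j\ge1$ returns $y=z\beta_j$. Design $0$ returns $z$ with probability $w$, and $0$ otherwise.

We compute in the limit $z_{\max}\to\infty$, where independent draws have distinct labels $z$. For fixed $N,L,F$, the conclusions then hold for a large finite $z_{\max}$, with slightly smaller constants.

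For $j\ge1$, we have $f_j=\log(n/n')$, where $n'$ counts the indices $0\le\ell\le L$ for which $\theta_\ell$ gives the same output as $\theta_0$. Define the increasing function
$$v(b)=\mathbb E\log\frac n{1+{\rm Bin}(L,1-b)},\qquad v=v(1/2).$$
For $n=2$ we have $v=\frac12\log2$, and in general $v\le\log2$ by Jensen's inequality. Hence $v\le\frac23\log n$ for all $n\geq2$. Now
$$I_L(j)=\tfrac12(\log n+v),\qquad\hat I^{\rm b}(j)=b_0\log n+(1-b_0)\hat v .$$
Here $b_0$ is the frequency of $\beta_j=1$ in block $0$. The variable $\hat v$ depends only on the other blocks and has mean $v$. By the permutation averaging in Lemma 2(iii), its variance is at most $\log^2n/(4N)$.

*Part (i), the two criteria.* Conditioning on $b_0$ shows that $\hat I^{\rm b}(j)$ has standard deviation at least $\log n/(6\sqrt N)$.

Let $b$ be the frequency of $\beta_j=1$ among all particles, and let $\vartheta=\mathbb E\log(1+{\rm Bin}(L,1/M))$. Then $c/N\le\vartheta\le\log n$, and
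$$\hat I^{\rm p}(j)=b(\log n-\vartheta)+(1-b)v(b).$$
On the event $b\le1/2$,
$$I_L(j)-\hat I^{\rm p}(j)\ge(\tfrac12-b)\frac{\log n}3+b\vartheta\ge(\tfrac12-b)\frac{\log n}6+\frac\vartheta{12}.$$
Since $b$ is symmetric about $1/2$ with variance $1/(4M)$, the third bound follows.

*Part (ii).* We use the standard binomial estimate $\mathbb P(b_0\ge\frac12+t)\ge c_1e^{-C_1Nt^2}$ for $0\le t\le1/8$, with universal $c_1,C_1>0$. Take $t=c'\sqrt{(\log F)/N}$, where $c'=\min(1/8,(2C_1)^{-1/2})$. For $F_0$ large, $t\ge6/\sqrt N$.

By Chebyshev's inequality, $\hat v\ge v-\log n/\sqrt N$ with probability at least $3/4$. So, with probability at least $\frac34c_1F^{-1/2}$,
$$\hat I^{\rm b}(j)-I_L(j)=(b_0-\tfrac12)(\log n-v)+(1-b_0)(\hat v-v)\ge\frac{t\log n}6 .$$
These events are independent over $j$. For $F_0$ large, one of them occurs with probability at least $3/4$.

Design $0$ has $\hat I^{\rm b}(0)=I_L(0)=w\log n$. Choose $w\leq\frac56+\frac1{96}$ so that this value equals $I_L(1)+t\log n/12$. On the event above, design $0$ is not selected, and the regret is $t\log n/12$.

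*Part (iii).* Let $\mu$ be uniform on $\{0,1\}$. For a channel with binary output, let $d(\theta)={\rm KL}(p(\cdot|\theta),p_\mu)$. Its EIG is $\mu(d)$. Taylor expansion of (1) shows that, if its entries are positive,
$$I-I_L=\frac{\zeta}{2n}+o(1/n),\qquad\zeta=\sum_y\frac{{\rm Var}_\mu X}{p_\mu}.$$
The noiseless channel has constant $d$ and $\zeta/I=1/\log2$. The channel with rows $(1,0)$ and $(\frac12,\frac12)$ has $d(0)=2d(1)=\log\frac43$ and $\zeta/I=4/(9\log\frac43)\ne1/\log2$. Small perturbations give two channels, labelled $\pm$, with positive entries, such that
$$\zeta^+/I^+\ne\zeta^-/I^-\quad\text{and}\quad d^+/I^+-d^-/I^-\text{ is not constant}. \tag{11}$$

For $\xi\in[-1,1]$, use channel $\pm$ with probability $a(3\pm\xi-\xi^2)/I^\pm$, and report its label and output. Otherwise report a blank symbol. For small fixed $a>0$, (A3) holds and $I(\xi)=a(6-2\xi^2)$. So $\xi^*=0$ and $\gamma=2a$.

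Let $x_\pm=\hat I^\pm/I^\pm$ be the normalized particle criteria of the two channels. They are nonnegative and bounded uniformly in $N$ and $L$. With $x=x_+-x_-$,
$$\hat I(\xi)=a\{(3-\xi^2)(x_++x_-)+\xi x\}.$$
Every maximizer therefore satisfies $|\hat\xi|\ge c|x|$, and it suffices to prove $\mathbb Ex^2\ge c(1/m+1/n^2)$. By (11), the number $x_L=I_L^+/I^+-I_L^-/I^-$ satisfies $|x_L|\ge c/n$ for large $L$.

For the block criterion, $\mathbb Ex=x_L$. The conditional mean of $x$ given block $0$ is an average of $N$ i.i.d. values of a function of $\theta$. As $L\to\infty$, this function converges to $d^+/I^+-d^-/I^-$. By (11), ${\rm Var}\,x\ge c/N$ for large $L$, as required.

For the pooled criterion, $x$ is a polynomial in the frequency $b$ of $\theta=1$, equal to $x_L$ at $b=1/2$. By Lemma 1, each $x_\pm$ is concave in $b$. As $L\to\infty$, it converges pointwise to the normalized EIG of its channel under the Bernoulli$(b)$ prior. That limit is smooth, with derivative $\{d^\pm(1)-d^\pm(0)\}/I^\pm$ at $b=1/2$. Pointwise convergence of differentiable concave functions to a smooth limit implies locally uniform convergence of the derivatives.

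By (11), for large $L$ the derivative $dx/db$ thus has constant sign and modulus at least $c$ on a fixed neighborhood of $1/2$. Since $M>L_0$ is large, $\sqrt M(b-\frac12)$ falls in each of $[1,2]$ and $[-2,-1]$ with probability bounded below. On one of these two events, $|x|\ge|x_L|+c/\sqrt M$. This completes the proof. $\square$
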